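# Tight computational bounds for nonconvex penalized matrix completion with a single treated unit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix completion with the SCAD or MCP penalty has been proposed for imputing untreated outcomes in panel data. The estimator is defined as a global minimizer of a nonconvex function, whereas the algorithms in use search for a local one.

In this paper, we determine the worst-case cost of global minimization when one unit is treated, so that only one row of the matrix is incomplete. We cover the two tuning regimes used by Kim [2023]. For a panel with $T$ periods, we minimize the objective to within $1/T$ times the maximal penalty for one singular value, in time $T^{O(\log^2T)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, time $T^{\Omega(\log^2T)}$ is necessary, even to find the sign of the estimated treatment effect. At exponentially small tolerance, finding this sign is NP-hard. For a fixed concavity parameter and a small constant spectral gap, the matching bounds become $T^{\Theta(\log T)}$. The bounds $T^{\Theta(\log^2T)}$ also hold for approximating, within a factor $1+1/T$, the least rank-$r$ squared error of a matrix with one incomplete row.

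**Keywords:** Single treated unit, SCAD, MCP, Lower bound, Exponential Time Hypothesis, Rational approximation, Causal effect

# Chapter 1. Introduction

Many policy evaluations concern one state or country that adopts a policy while the others do not. The tobacco program of California is a standard example [Abadie et al., 2010]. The untreated outcomes then form a matrix in which part of one row is missing. Athey et al. [2021] proposed filling such gaps by nuclear norm penalized matrix completion (MC). To reduce shrinkage bias, Kim [2023] replaced the nuclear norm by SCAD [Fan and Li, 2001] or MCP [Zhang, 2010].

The error bound in Kim [2023, Theorem 3.5.1] is stated for a global minimizer. The proximal gradient homotopy algorithm used there is designed to reach a local minimizer. One may hope that a better algorithm closes this gap, because causal panels have very simple missing patterns. With no missing entries, a single singular value decomposition (SVD) solves the problem exactly.

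This paper has two goals: (1) to bound from below the time that any algorithm needs when one row is incomplete, and (2) to give an algorithm that attains this bound.

Our contributions, under the tuning conditions of Assumption 3.1.1, are as follows. Firstly, we give an algorithm for any bounded number of treated units. It runs in polynomial time at each fixed tolerance and in time $T^{O(\log^2T)}$ at tolerance $1/T$, whatever the rank. Secondly, we show under the Exponential Time Hypothesis (ETH) that the exponent $\log^2T$ is optimal for one treated unit, even if only the sign of the estimated effect is wanted. Thirdly, for a fixed concavity parameter, we determine how a spectral gap lowers the exponent. In that case we also show that, with many treated units and staggered adoption, tolerance $1/T$ is NP-hard already at rank one. All of these are worst-case statements about computation, and none depends on the statistical bounds in Kim [2023].

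Chapter 2 reviews earlier work and states the external results we use. Chapter 3 presents the algorithm and the theorems, and Chapter 4 concludes. The proofs are in Appendix A.

# Chapter 2. Review: complexity of low-rank matrix completion

## 2.1 Review of existing studies

Gillis and Glineur [2011] proved that rank-one approximation with missing entries is NP-hard at inverse polynomial accuracy. Hardt et al. [2014] obtained conditional hardness even when the output rank may be larger than the target rank. These reductions encode a combinatorial instance in the missing pattern, and they need many incomplete rows.

For a pattern with $d$ distinct columns, Razenshteyn et al. [2016] approximate the best rank-$r$ error within a factor $1+\epsilon$ in time $2^{\mathrm{poly}(dr/\epsilon)}$ times a polynomial. Their lower bound is exponential in the rank of the pattern. For one incomplete row, the pattern has two distinct columns and rank two. Their algorithm then remains exponential in $r$ and $1/\epsilon$, and their lower bound gives no information. The polynomial-time methods of Musco et al. [2021] and Woodruff and Yasuda [2024] cover simple patterns, but do not return a matrix of the target rank. We know of no published lower bound for a single incomplete row.

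Several classical ideas enter our proofs. The algorithm combines the rational approximation of Newman [1964], low-rank updates of rational matrix functions [Bernstein and Van Loan, 2000], and the tractability of systems with few quadratic forms [Barvinok, 1993; Grigoriev and Pasechnik, 2005]. The lower bound uses the secular equation [Golub, 1973] and the grouping of variables in Pătraşcu and Williams [2010]. The product of two logarithms in our exponents is familiar as the numerical rank of a Cauchy matrix [Beckermann and Townsend, 2017]. The main new step is to show that one incomplete row can enforce that many quadratic equations.

## 2.2 Two results used in the proofs

Let $|\mathcal C|$ be the number of variables plus the number of clauses of a 3-CNF formula $\mathcal C$. By the sparsification lemma [Impagliazzo et al., 2001], ETH is equivalent to the following statement.

**Assumption 2.2.1 (ETH).** *There is $c_0>0$ such that no deterministic algorithm decides the satisfiability of every 3-CNF formula $\mathcal C$ in time $O(2^{c_0|\mathcal C|})$.*

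**Theorem 2.2.2** [Grigoriev and Pasechnik, 2005]**.** *Let $Q_1,\dots,Q_k$ be integer polynomials of degree at most two in $m$ variables, and let $p$ be an integer polynomial of degree $d$ in $k$ variables. In $(dm)^{O(k)}$ arithmetic operations, one can compute real univariate representations of points meeting every connected component of $\{x\in\mathbb R^m:p(Q_1(x),\dots,Q_k(x))=0\}$. The bit sizes involved are at most $(dm)^{O(k)}$ times that of the input.*

# Chapter 3. Complexity of nonconvex penalized matrix completion in panel data

## 3.1 Setup and notation

Let $Y\in\mathbb Q^{N\times T}$ contain the observed outcomes. A unit that adopts the treatment stays treated, and $D$ denotes the number of units that ever adopt it. Let $\mathcal O$ be the set of untreated cells, and let $n=|\mathcal O|$. The operator $\mathcal P_{\mathcal O}$ sets all other cells to zero. We write $\xi_i(L)$ for the $i$th largest singular value of $L$ and $\ell$ for the bit length of the input. The symbol $\log$ denotes the base-two logarithm.

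The objective and the estimated effect in Kim [2023, (3.10) and (3.11)] are

$$
F_\lambda(L)=\frac1n\|\mathcal P_{\mathcal O}(Y-L)\|_F^2+\sum_i g_\lambda(\xi_i(L)),\qquad
\widehat\theta(L)=\frac1{NT-n}\sum_{(i,t)\notin\mathcal O}(Y_{it}-L_{it}).
$$

Here $g_\lambda(0)=0$. For SCAD, $g_\lambda'(\xi)=\min\{\lambda,(\gamma\lambda-\xi)_+/(\gamma-1)\}$ with $\gamma>2$. For MCP, $g_\lambda'(\xi)=(\lambda-\xi/\gamma)_+$.

Let $g_\infty=g_\lambda(\gamma\lambda)$ be the maximal penalty for one singular value. We call $L$ an **$\epsilon$-minimizer** if

$$F_\lambda(L)\le\inf F_\lambda+\epsilon g_\infty .$$

**Assumption 3.1.1.** *The parameters $\lambda$ and $\gamma$ are positive rationals, computed from $N,T,n$ in time polynomial in $NT$. Either*

*(i) $\gamma\le n/8$, or*

*(ii) $n+2\le\gamma\le\Gamma n$, where $\Gamma$ is a constant.*

Case (i) covers every fixed $\gamma$ for large $n$, as in the numerical studies of Kim [2023]. Case (ii) covers the choice $\gamma\approx4n/p_c$ in the proof of Theorem 3.5.1 there, when the probability $p_c$ of never being treated is bounded below. Constants in our upper bounds may depend on $\Gamma$.

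Define the threshold $\nu=\sqrt{ng_\infty}$ in case (i) and $\nu=\gamma\lambda$ in case (ii). A **filling** $X$ assigns values to the treated cells. We write $Y_X$ for $Y$ with those cells replaced by $X$. A panel is **$\rho$-separated** if $|\xi_i^2(Y_X)/\nu^2-1|\ge\rho$ for every $i$ and every filling $X$.

## 3.2 The proposed algorithm

We first eliminate $L$. In case (i), let $\varphi(t)=\min(t,1)$. In case (ii), let $s_1=n/(2\gamma)$, with $s_2=s_1$ for MCP and $s_2=s_1+1/\gamma$ for SCAD. Put $\beta=1/(1+s_2-s_1)$ and

$$
\varphi(s^2)=\begin{cases}
\beta s^2/s_1,&0\le s\le s_1,\\
\beta(2s-s_1),&s_1\le s\le s_2,\\
1-\beta(1-s)^2/(1-s_2),&s_2\le s\le1,\\
1,&s\ge1.
\end{cases}\tag{3.1}
$$

In both cases, define $\Psi(X)=\sum_i\varphi(\xi_i^2(Y_X)/\nu^2)$.

**Lemma 3.2.1.** *Suppose Assumption 3.1.1 holds. If $X$ consists of the treated entries of $L$, then $F_\lambda(L)\ge g_\infty\Psi(X)$. Conversely, for any filling $X$, thresholding the singular values of $Y_X$ gives an $L$ with $F_\lambda(L)\le g_\infty\Psi(X)$ and $\|L\|_{op}\le\|Y_X\|_{op}$. Moreover,*

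$$(1-t)/3\le\varphi'(t)\le2,\qquad|\varphi''(t)|\le8\qquad(1/2\le t<1).\tag{3.2}$$

The algorithm has three steps.

1. Replace $\varphi$ by a rational function of low degree. The resulting objective depends on $X$ only through a few quadratic polynomials.
2. Minimize this objective by bisection, using Theorem 2.2.2.
3. Threshold the singular values of the filled matrix.

## 3.3 Theoretical results

### 3.3.1 Computation of the potential control outcomes

The first theorem bounds the running time. Its proof is in Appendix A.1.1.

**Theorem 3.3.1.** *Suppose Assumption 3.1.1 holds and $D\ge1$ units are treated, at arbitrary dates. Let $0<\epsilon<1$ and $k=\lceil\log(4D/\epsilon)\rceil^2$. An $\epsilon$-minimizer can be computed in time*

$$\ell^{O(1)}(kDT)^{O(kD^2)}.$$

*In particular, for bounded $D$ and $\epsilon=1/T$, the time is $\ell^{O(1)}T^{O(\log^2T)}$.*

No condition on the rank, the noise or the size of the imputed entries is needed.

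### 3.3.2 Computation of the average treatment effect

Our lower bounds concern a task that is easier than finding a near-minimizer.

**Problem $\mathrm{SIGN}(\epsilon)$.** The input is a panel with one treated unit, $N=T+1$ and $\|Y\|_{op}\le3\nu$. It is promised that either every $\epsilon$-minimizer has $\widehat\theta\ge\nu/(2\sqrt T)$, or every $\epsilon$-minimizer has $\widehat\theta\le-\nu/(2\sqrt T)$. Decide which is the case.

The root mean square of the outcomes is at most $3\nu/\sqrt T$. Thus the estimated effect is promised to be at least a constant fraction of a typical outcome.

**Theorem 3.3.2.** *Suppose Assumption 3.1.1 holds.*

*(a) Under ETH, there is $c>0$ such that $\mathrm{SIGN}(1/T)$ cannot be solved in time $\ell^{O(1)}T^{c\log^2T}$.*

*(b) $\mathrm{SIGN}(2^{-T})$ is NP-hard, even on $2^{-14}$-separated panels.*

Any $\epsilon$-minimizer solves $\mathrm{SIGN}(\epsilon)$. Theorems 3.3.1 and 3.3.2 therefore match up to the constant in the exponent. The lower bounds also hold under the constraint $\|L\|_{\max}\le\alpha^*$ of Kim [2023, (3.13)], for any $\alpha^*\ge\nu\sqrt T$.

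The next theorem shows that a constant gap between the retained and discarded singular values saves exactly one logarithm.

**Theorem 3.3.3.** *Suppose Assumption 3.1.1 (i) holds. Fix $0<\rho\le2^{-14}$, and consider $\rho$-separated panels with one treated unit. For large $T$, a $1/T$-minimizer can be computed in time $\ell^{O(1)}T^{C\log(1/\rho)\log T}$. Under ETH, $\mathrm{SIGN}(1/T)$ on these panels cannot be solved in time $\ell^{O(1)}T^{c\log(1/\rho)\log T}$. The constants $c,C>0$ do not depend on $\rho$.*

Both theorems are proved in Appendix A.1.2.

### 3.3.3 The rank constraint and the staggered structure

The same complexity arises without a penalty. Let

$$e_r=\inf_{\operatorname{rank}L\le r}\|\mathcal P_{\mathcal O}(Y-L)\|_F^2,$$

where $r\le T$ is part of the input.

**Corollary 3.3.4.** *For a matrix with one incomplete row and $0<\epsilon<1$, the value $e_r$ can be approximated within a factor $1+\epsilon$ in time $\ell^{O(1)}(kT)^{O(k)}$, where $k=\lceil\log(4/\epsilon)\rceil^2$. Under ETH, there is $c>0$ such that the factor $1+1/T$ cannot be achieved in time $\ell^{O(1)}T^{c\log^2T}$.*

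Finally, the quasi-polynomial bound does not extend to arbitrarily many treated units, unless every problem in NP has a quasi-polynomial algorithm.

**Proposition 3.3.5.** *Suppose Assumption 3.1.1 (i) holds. Under staggered adoption with unrestricted $D$, computing a $1/T$-minimizer is NP-hard. This holds even on panels where $\inf F_\lambda$ equals its infimum over rank-one matrices.*

The proof, in Appendix A.2.6, extends the rank-one hardness of Gillis and Glineur [2011] to monotone missing patterns.

# Chapter 4. Conclusions

We determined, under ETH and Assumption 3.1.1, the cost of computing the SCAD and MCP estimators with one treated unit. At tolerance $1/T$ it is $T^{\Theta(\log^2T)}$. Hence no deterministic polynomial-time refinement of the homotopy algorithm can reach this tolerance on every panel, or even always reproduce the sign of the estimated effect.

Our hard panels are deterministic, and the results do not address the cost on typical random panels. It also remains to find the optimal dependence on $D$ and to treat unpenalized two-way fixed effects.

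# Bibliography

A. Abadie, A. Diamond, and J. Hainmueller. Synthetic control methods for comparative case studies. *JASA*, 105:493–505, 2010.

S. Athey, M. Bayati, N. Doudchenko, G. Imbens, and K. Khosravi. Matrix completion methods for causal panel data models. *JASA*, 116:1716–1730, 2021.

A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 10:1–13, 1993.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

D. Bernstein and C. Van Loan. Rational matrix functions and rank-1 updates. *SIAM J. Matrix Anal. Appl.*, 22:145–154, 2000.

T. Cai, T. T. Cai, and A. Zhang. Structured matrix completion with applications to genomic data integration. *JASA*, 111:621–633, 2016.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 96:1348–1360, 2001.

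M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1:237–267, 1976.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32:1149–1165, 2011.

G. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15:318–334, 1973.

D. Grigoriev and D. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 14:20–52, 2005.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63:512–530, 2001.

B. Y. Kim. *Nonconvex penalized matrix completion methods for causal inference in panel data*. PhD thesis, Seoul National University, 2023.

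C. Musco, C. Musco, and D. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*, 2021.

D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

I. Razenshteyn, Z. Song, and D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

D. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431, 2024.

C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 38:894–942, 2010.

# Appendix A.

We use the standard fact that SVDs, matrix square roots and orthonormal bases can be approximated in time polynomial in the input length and the number of bits requested.

## A.1 Proof of Theorems

### A.1.1 Proof of Theorem 3.3.1

We need a version of Newman's construction on the half-line. It is proved in Section A.2.2.

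**Lemma A.1.1.** *For integers $G,J\ge1$, one can compute, in time polynomial in $G,J,\ell$, a rational function $R$ over $\mathbb Q$ of degree $O(GJ)$ such that*

$$\sup_{t\ge0}|R(t)-\varphi(t)|\le C(2^{-G}+3^{-J}).$$

*In case (i), the error is at most $2\cdot3^{-J}$ whenever $|1-t|\ge2^{-G}(1+t)$.*

*Proof of Theorem 3.3.1.* Let $\nu^2M$ be the Gram matrix of the never-treated rows. Let $\nu Z$ be the $D\times T$ matrix of filled treated rows. Then $\Psi(X)=\operatorname{tr}\varphi(M+Z^\top Z)$.

*Step 1: approximation.* Take $R$ from Lemma A.1.1 with $G=J=\lceil C_1\log(4D/\epsilon)\rceil$. Its degree $k'$ is $O(k)$. Define

$$H(X)=\operatorname{tr}R(M+Z^\top Z)-\operatorname{tr}R(M).$$

As a function of $\sqrt t$, the difference $R-\varphi$ is continuous and consists of at most four rational pieces of degree $O(G^2)$. It therefore has $O(G^2)$ intervals of monotonicity, and its total variation is $O(G^22^{-G})$. This is at most $\epsilon/(8D)$ if the constant $C_1$ is large enough.

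By interlacing, a positive rank-one update moves the eigenvalues across intervals with disjoint interiors. It thus changes the trace of $R-\varphi$ by at most this total variation. After $D$ updates,

$$|\Psi(X)-\operatorname{tr}\varphi(M)-H(X)|\le\epsilon/8\quad\text{for all }X.\tag{A.1}$$

*Step 2: reduction to few quadratic polynomials.* Since $R$ is bounded on $[0,\infty)$, we can write

$$R(t)=R(\infty)+a^\top(tI-A)^{-1}b.$$

Here $a,b$ are rational vectors and $A$ is the $k'\times k'$ companion matrix of the reduced denominator. The matrix $A$ has no eigenvalue in $[0,\infty)$.

Let $\mu_i$ and $\tilde\mu_i$ be the eigenvalues of $M$ and $M+Z^\top Z$. Set

$$K(\zeta)=I_D+Z(M-\zeta I)^{-1}Z^\top,\qquad s(\zeta)=\det K(\zeta)=\prod_i\frac{\tilde\mu_i-\zeta}{\mu_i-\zeta}.$$

The function $s$ has no zero or pole outside $[0,\infty)$, and

$$\sum_i(\tilde\mu_i-\zeta)^{-1}-\sum_i(\mu_i-\zeta)^{-1}=-s'(\zeta)/s(\zeta).$$

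Substituting $A$ for $\zeta$ in this identity of rational functions gives

$$H(X)=-a^\top s'(A)s(A)^{-1}b.$$

Because $\nu^2$ is rational, each entry $K_{ij}(\zeta)$ is a quadratic polynomial in $X$ with coefficients in $\mathbb Q(\zeta)$. The matrices $K_{ij}(A)$ and $K'_{ij}(A)$ lie in the span of $I,A,\dots,A^{k'-1}$. Their coordinates form a list $Q(X)$ of $2k'D^2$ quadratic polynomials over $\mathbb Q$, computable in polynomial time.

The entries of $s(A)$ and $s'(A)$ are polynomials of degree at most $D$ in $Q(X)$. By Cramer's rule,

$$H(X)=U(Q(X))/V(Q(X)),$$

where $U$ and $V$ have degree at most $k'D$, and $V(Q(X))=\det s(A)$ never vanishes. Expanding $U$ and $V$ takes time $\ell^{O(1)}(kD)^{O(kD^2)}$.

*Step 3: minimization.* For rational $t$, some filling has $H(X)\le t$ if and only if

$$U(Q(X))-(t-x_0^2)V(Q(X))=0$$

has a real solution $(X,x_0)$. The left side is a polynomial of degree at most $k'D+1$ in $2k'D^2+1$ quadratic polynomials. Theorem 2.2.2 decides solvability within the stated time, and returns a solution when one exists.

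Since $|H|=O(T)$, bisection with $O(\log(2T/\epsilon))$ calls finds $X$ with $H(X)\le\inf H+\epsilon/4$. By (A.1), $\Psi(X)\le\inf\Psi+\epsilon/2$. We round $X$ and threshold $Y_X$ accurately enough to lose at most another $\epsilon/2$. This takes time polynomial in $\ell$, $\log(1/\epsilon)$ and the length of the representation of $X$. By Lemma 3.2.1, the result is an $\epsilon$-minimizer. □

### A.1.2 Proof of Theorems 3.3.2 and 3.3.3

Fix a 3-CNF formula $\mathcal C$ and integers $u\ge2$ and $1\le G,w\le u$ with $Guw\ge2|\mathcal C|$. The parameter $u$ controls the tolerance, $G$ the spectral gap, and $w$ the number of missing entries. Put

$$k_0=Gu,\qquad k=4k_0+2,\qquad m=k_02^w+1.$$

A positive number is called **moderate** if it is at most $2^{Cu}$ for an absolute constant $C$. One coordinate of $x\in\mathbb R^m$ is distinguished and written $x_*$.

We use three lemmas, proved in Section A.2. The first encodes the formula in $k$ quadratic equations.

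**Lemma A.1.2.** *In time polynomial in $u$ and $2^w$, one can construct polynomials $f_1,\dots,f_k$ on $\mathbb R^m$ of degree at most two, with $f_k=0$ and rational coefficients of moderate size. For some $0<\eta_0\le1/10$ with $1/\eta_0$ moderate, they have the following properties.*

*(a) They have a common zero with $\|x\|_2^2=k_0+1$ and $x_*=-1$. If $\mathcal C$ is satisfiable, they also have one with $\|x\|_2^2=k_0+1$ and $x_*=1$.*

*(b) If $\max_i|f_i(x)|\le\eta_0$, then $x_*$ is within $1/10$ of $1$ or of $-1$. In the first case, $\mathcal C$ is satisfiable.*

The Gram matrix of the control units will have eigenvalues that approach the threshold geometrically from both sides. Define

$$d_j=\tfrac14(1-1/u)^j,\qquad a_i=1+d_i\quad(1\le i\le k),\qquad b_j=1-d_j\quad(0\le j\le k).$$

Since $k\le5Gu$ and $(1-1/u)^u\ge1/4$, we have $d_k\ge2^{-10G-2}$.

The second lemma is the source of the exponent $\log^2T$. Its constant is $2^{O(u)}$, although $k$ may be of order $u^2$.

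**Lemma A.1.3.** *For all real $c_0,\dots,c_k$,*

$$\max_{0\le i\le k}|c_i|\le(k+1)e^{\pi^2u}\max_{0\le j\le k}\Big|c_0+\sum_{i=1}^k\frac{c_i}{a_i-b_j}\Big|.$$

The third lemma is an expansion that holds uniformly, however large the treated row is.

**Lemma A.1.4.** *Let $M$ be symmetric, with nonzero eigenvalues $a_i$ and $b_j$ of any positive multiplicities. Let $y$ be orthogonal to $\ker M$, with squared norm $S_i>0$ in the $a_i$-eigenspace and $\delta q_j>0$ in the $b_j$-eigenspace. Put $p_j=1+\sum_iS_i/(a_i-b_j)$. Suppose that*

$$\Lambda\ge\max(k,u/d_k),\qquad q_j\le\Lambda p_l\ \text{ for all }j,l,\qquad0<\delta\le1/(12\Lambda^3).$$

*Then $M+yy^\top$ has no eigenvalue in $(1-d_k/2,1+d_k)$, and it has as many eigenvalues above $1$ as $M$. Furthermore,*

$$\Big|\operatorname{tr}\varphi(M+yy^\top)-\operatorname{tr}\varphi(M)-\delta\sum_{j=0}^k\varphi'(b_j)\frac{q_j}{p_j}\Big|\le80\delta^2\Lambda^5.$$

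*Proof of Theorems 3.3.2 and 3.3.3.* We construct a panel with any prescribed number $T\ge T_1:=(2k+1)(m+1)$ of periods. It has $T$ control units and one unit treated in the last $m$ periods. These dimensions determine $n,\lambda,\gamma,\nu$ and $\varphi$.

*Step 1: a sum of ratios that enforces the equations.* Write $z=(1,x)$, and regard quadratic polynomials in $x$ as quadratic forms in $z$. Choose a moderate $B$ with $|f_i(x)|\le B\|z\|_2^2/2$ for all $i$ and $x$. Define the positive definite forms

$$S_i(x)=\frac{\|z\|_2^2+f_i(x)/B}{k_0+2}.$$

They all equal $1$ at the zeros in Lemma A.1.2 (a). Let

$$p_j=1+\sum_i\frac{S_i}{a_i-b_j},\qquad \pi_j=1+\sum_i\frac1{a_i-b_j},\qquad q=\frac1{k+1}\sum_{j=0}^k\frac{p_j}{\pi_j},\qquad A_j=\frac{p_j}{\pi_jq}.$$

The numbers $A_j$ are positive and have mean $1$, so each is at most $k+1$. Hence

$$\Delta(x):=\frac1{k+1}\sum_j\frac1{A_j}-1=\frac1{k+1}\sum_j\frac{(A_j-1)^2}{A_j}\ge\frac{\max_j(A_j-1)^2}{(k+1)^2}.$$

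Apply Lemma A.1.3 with $c_0=1/q-1$ and $c_i=S_i/q-1$. The expression inside the absolute value on its right side is $\pi_j(A_j-1)$, and $\pi_j$ is moderate. It follows that

$$|1/q-1|+\max_i|S_i/q-1|\le2^{O(u)}\sqrt\Delta .$$

Also $f_i=B(k_0+2)(S_i-S_k)$. We can therefore fix $\vartheta\in(0,1]$, with $1/\vartheta$ moderate, such that

$$\Delta(x)\le5\vartheta\quad\Longrightarrow\quad q(x)\le1.1\ \text{ and }\ \max_i|f_i(x)|\le\eta_0.\tag{A.2}$$

Define

$$\Phi(x)=(1+\Delta(x))\Big(1+\vartheta\,\frac{(1-x_*)^2}{q(x)}\Big).$$

Let $\sigma=1$ if $\mathcal C$ is satisfiable and $\sigma=-1$ otherwise. Let $x^\circ$ be the zero in Lemma A.1.2 (a) with $x_*^\circ=\sigma$. Then $\Phi(x^\circ)=1$ if $\sigma=1$, and $\Phi(x^\circ)=1+4\vartheta$ if $\sigma=-1$.

If $\Phi(x)\le1+5\vartheta$, then (A.2) and Lemma A.1.2 (b) apply to $x$. If in addition $x_*$ is near $-1$, then $\Phi(x)\ge1+\vartheta(1.9)^2/1.1>1+3\vartheta$. Consequently,

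$$\Phi(x)\le\Phi(x^\circ)+\vartheta\quad\Longrightarrow\quad|x_*-\sigma|\le1/10,\tag{A.3}$$

$$\inf\Phi=1\ \text{ if }\sigma=1,\qquad\inf\Phi\ge1+3\vartheta\ \text{ if }\sigma=-1.\tag{A.4}$$

*Step 2: realizing $\Phi$ through eigenvalues.* Define the positive definite forms

$$q_j(x)=\frac{\pi_j\{q(x)+\vartheta(1-x_*)^2\}}{(k+1)\varphi'(b_j)},$$

so that $\sum_j\varphi'(b_j)q_j/p_j=\Phi$. By (3.2), $q_j\le2^{O(u)}\|z\|_2^2$. Also $p_l\ge\|z\|_2^2/(k_0+2)$. Thus one moderate $\Lambda$ satisfies the conditions of Lemma A.1.4 for every $x$.

Let $\mathbf S_i$ and $\mathbf Q_j$ be the matrices of the forms $S_i$ and $q_j$. Padding with zeros to dimension $T$, set

$$M=\operatorname{diag}(a_1I_{m+1},\dots,a_kI_{m+1},b_0I_{m+1},\dots,b_kI_{m+1},0),$$

$$y(x)=\big(\mathbf S_1^{1/2}z,\dots,\mathbf S_k^{1/2}z,\ \sqrt\delta\,\mathbf Q_0^{1/2}z,\dots,\sqrt\delta\,\mathbf Q_k^{1/2}z,\ 0\big).$$

Choose $\delta\le\vartheta/(320\Lambda^5)$, with $1/\delta$ moderate, such that $\delta\sum_jq_j(x)\le1$ whenever $\|x\|_2^2\le k_0+1$. Put $\epsilon=\delta\vartheta/4$, so that $1/\epsilon$ is moderate. Lemma A.1.4 gives

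$$\big|\operatorname{tr}\varphi(M+y(x)y(x)^\top)-\operatorname{tr}\varphi(M)-\delta\Phi(x)\big|\le\epsilon\quad\text{for all }x.\tag{A.5}$$

*Step 3: the panel.* Write $y(x)=y(0)+Ex$. Since $\sum_i\mathbf S_i\succeq\frac{k}{2(k_0+2)}I\succeq I$, we have $E^\top E\succeq I$. Let $h=E(E^\top E)^{-1}e_*$, where $e_*$ is the coordinate vector of $x_*$. Then $h^\top Ex=x_*$ and $0<\|h\|_2\le1$.

Choose an orthogonal $T\times T$ matrix $O$ whose last $m$ columns span the range of $E$ and sum to $\sqrt m\,h/\|h\|_2$. Define

$$Y=\nu\begin{pmatrix}M^{1/2}O\\ y(0)^\top O\end{pmatrix},$$

with the last unit treated in the last $m$ periods. Since $\|y(0)\|_2^2\le7$, we have $\|Y\|_{op}^2\le(5/4+7)\nu^2<9\nu^2$.

As $x$ varies, the row $\nu y(x)^\top O$ runs exactly once through all filled versions of the last row. The value of $\Psi$ at this filling is $\operatorname{tr}\varphi(M+y(x)y(x)^\top)$. Any $L$ with these treated entries has

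$$\widehat\theta(L)=-\frac{\nu x_*}{\sqrt m\,\|h\|_2}.\tag{A.6}$$

Let $L^\circ$ be the matrix obtained from the filling $x^\circ$ by Lemma 3.2.1. Suppose that $F_\lambda(L)\le F_\lambda(L^\circ)+2\epsilon g_\infty$, and let $x$ correspond to the treated entries of $L$. Lemma 3.2.1 and (A.5) give

$$\Phi(x)\le\Phi(x^\circ)+4\epsilon/\delta=\Phi(x^\circ)+\vartheta.$$

By (A.3) and (A.6),

$$-\sigma\,\widehat\theta(L)\ge0.9\,\nu/\sqrt T.\tag{A.7}$$

*Step 4: rounding.* Replace $Y$ by a rational matrix at Frobenius distance at most $\epsilon\sqrt{ng_\infty}/(20T)$. For every $L$, this changes $\sqrt{F_\lambda(L)/g_\infty}$ by at most $\epsilon/(20T)$. Values of $F_\lambda/g_\infty$ up to $T+2$ therefore change by at most $\epsilon/2$.

Since $F_\lambda(L^\circ)\le Tg_\infty$, every $\epsilon$-minimizer for the rounded panel satisfies the hypothesis that led to (A.7). Since $ng_\infty\le\nu^2$, rounding changes $\widehat\theta$ and each singular value by at most $\epsilon\nu/(20T)$. The rounded panel is thus an instance of $\mathrm{SIGN}(\epsilon')$ for every $0<\epsilon'\le\epsilon$, and the answer determines $\sigma$. By Lemma A.1.4, it is $d_k/4$-separated, and hence $2^{-14G}$-separated. The construction takes time polynomial in $T$ and $u$.

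Moreover, $\|L^\circ\|_{\max}\le\nu\sqrt{k+3}\le\nu\sqrt T$. We compared $L$ only with $L^\circ$, so the argument also covers the max-norm constraint stated after Theorem 3.3.2.

*Step 5: choice of parameters.* Fix an absolute integer $C_0$ such that $2^{C_0u}\ge T_1/\epsilon$ for all admissible parameters.

For Theorem 3.3.2 (a), take $G=w=u=\lceil(2|\mathcal C|)^{1/3}\rceil$ and $T=2^{C_0u}$. Then $1/T\le\epsilon$. The construction time and the input length are $2^{o(|\mathcal C|)}$, while

$$T^{c\log^2T}=2^{cC_0^3u^3}\le2^{16cC_0^3|\mathcal C|}.$$

For small $c$, an algorithm with the stated running time contradicts ETH.

For Theorem 3.3.2 (b), take $G=w=1$, $u=2|\mathcal C|$ and $T=T_1+C_0u$. Then $2^{-T}\le\epsilon$, and the reduction runs in polynomial time.

For the lower bound in Theorem 3.3.3, take $G=\lfloor\log(1/\rho)/14\rfloor$, $w=u=\lceil(2|\mathcal C|/G)^{1/2}\rceil$ and $T=2^{C_0u}$. These are admissible for all large formulas, and the panel is $\rho$-separated. We have

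$$\log(1/\rho)\log^2T\le28GC_0^2u^2\le224\,C_0^2|\mathcal C|,$$

so the same contradiction follows with $c$ independent of $\rho$.

For the upper bound in Theorem 3.3.3, use Lemma A.1.1 with $G=\lceil\log(3/\rho)\rceil$ and $J=\lceil\log(16T^2)\rceil$. On a $\rho$-separated panel, its second assertion applies to every eigenvalue of every filling. Hence $|\operatorname{tr}R(M+Z^\top Z)-\Psi(X)|\le1/(8T)$, in the notation of Section A.1.1. Steps 2 and 3 of that section now apply with degree $O(\log(1/\rho)\log T)$. □

### A.1.3 Proof of Corollary 3.3.4

*Lower bound.* Use the panel of Theorem 3.3.2 (a) in case (i), with $r=k(m+1)$. Every filling has exactly $r$ singular values above $\nu$, so $e_r=\nu^2(\inf\Psi-r)\le\nu^2T_1$. A factor $1+1/T$ therefore determines $\inf\Psi$ to within $T_1/T\le\epsilon$.

By (A.4), (A.5) and Step 4, the quantity $\inf\Psi-\operatorname{tr}\varphi(M)-\delta$ is at most $2\epsilon$ if $\mathcal C$ is satisfiable, and at least $10\epsilon$ otherwise. The argument of Step 5 completes the proof.

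*Upper bound.* We first estimate $e_r$ within a factor of two, using the projections of Cai et al. [2016]. Write the data as $\begin{pmatrix}A&B\\C&?\end{pmatrix}$, where $C$ is one row. Let $U$ contain the leading $r$ left singular vectors of $(A\ B)$, and let $V$ contain the leading $r$ right singular vectors of $\binom AC$. Pad them with zero columns if necessary. Let $e$ be the sum of the best rank-$r$ squared errors of these two complete matrices. Clearly $e_r\ge e/2$.

Let $K$ tend to $U^\top AV$ through invertible matrices. The matrices

$$\begin{pmatrix}U\\CVK^{-1}\end{pmatrix}\begin{pmatrix}KV^\top&U^\top B\end{pmatrix}$$

have rank at most $r$. Their errors on the observed cells tend to

$$\|A-UU^\top AVV^\top\|_F^2+\|B-UU^\top B\|_F^2+\|C-CVV^\top\|_F^2\le e.$$

Thus $e/2\le e_r\le e$.

Put $t=\min\{e,\xi_r^2(A\ B)\}$. If $t=0$, then $e_r=0$. Otherwise, use the interlacing inequalities $\xi_{r+1}(Y_X)\le\xi_r(A\ B)\le\xi_r(Y_X)$. They give

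$$\sum_i\min\{\xi_i^2(Y_X),t\}-rt=\sum_{i>r}\min\{\xi_i^2(Y_X),t\}.$$

The infimum of the right side over $X$ is $e_r$. Indeed, if $t=\xi_r^2(A\ B)$, no term is truncated. If $t=e$, any truncated term is already at least $e_r$.

The left side is $T$-Lipschitz in $t$, and $t\le2e_r$. Replace $t$ by a rational approximation of relative error $\epsilon/(16T)$. Then run the algorithm of Section A.1.1 with $\varphi(\cdot)=\min(\cdot,1)$, $\nu^2=t$ and tolerance $\epsilon/16$. This determines $e_r$ within the required factor. □

## A.2 Proof of Lemmas and Proposition

### A.2.1 Proof of Lemma 3.2.1

Let $\psi(s)=\min_{\xi\ge0}\{(s-\xi)^2+ng_\lambda(\xi)\}$. The minimum is attained at some $\xi\le s$. The standard inequality $\|Y_X-L\|_F^2\ge\sum_i(\xi_i(Y_X)-\xi_i(L))^2$ gives

$$\min_L\Big\{\|Y_X-L\|_F^2+n\sum_ig_\lambda(\xi_i(L))\Big\}=\sum_i\psi(\xi_i(Y_X)),$$

with equality attained by thresholding. The expression in braces is at least $nF_\lambda(L)$, and equals it when $X$ consists of the treated entries of $L$. It remains to check that $\psi(s)=ng_\infty\varphi(s^2/\nu^2)$.

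In case (i), $\nu^2\ge n\gamma\lambda^2/2\ge4\gamma^2\lambda^2$. Concavity of $g_\lambda$ yields

$$ng_\lambda(\xi)\ge\min(2\nu\xi,\nu^2)\ge\nu^2-(\nu-\xi)_+^2.$$

After adding $(s-\xi)^2$, the last expression is affine on $[0,\nu]$, equals $s^2$ at zero, and is at least $\nu^2$ for $\xi\ge\nu$. Hence $\psi(s)\ge\min(s^2,\nu^2)$. The choices $\xi=0$ and $\xi=s$ give the reverse inequality.

In case (ii), the scalar problem is strictly convex, and $\psi'(s)=2(s-\xi)$ at its minimizer $\xi$. The first-order condition shows that $\psi'(s)=2s$ on $[0,\nu s_1]$ and $\psi'(s)=n\lambda$ on $[\nu s_1,\nu s_2]$. After that, $\psi'$ decreases linearly to zero at $\nu$ and stays zero. Integration gives (3.1).

The bounds (3.2) are immediate in case (i). In case (ii), $s_2\le1/2$ and $2/3\le\beta\le1$. They then follow from $\varphi'(t)=\beta(t^{-1/2}-1)/(1-s_2)$ and $t^{-1/2}-1\ge(1-t)/2$. □

### A.2.2 Proof of Lemma A.1.1

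Define

$$\Pi(v)=\prod_{l=0}^G(v+2^{-l})^{2J},\qquad\chi(v)=\frac{\Pi(v)}{\Pi(v)+\Pi(-v)}\in[0,1].$$

For $|v|\le1$,

$$|\chi(v)-I(v>0)|\le\prod_{l=0}^G\left|\frac{2^{-l}-|v|}{2^{-l}+|v|}\right|^{2J}.$$

Every ratio is at most $1$ in absolute value, and the ratio for $l=0$ is at most $1-|v|$. If $|v|\ge2^{-G}$, some ratio is at most $1/3$ in absolute value, so the product is at most $(1-|v|)3^{-J}$. With $\eta=2^{-G}+3^{-J}$, we obtain

$$|v|\,|\chi(v)-I(v>0)|\le(1-|v|)\eta\qquad(|v|\le1).\tag{A.8}$$

For $s\ge0$, write $\varphi(s^2)=1+\sum_bI(s<b)P_b(s)$, where the sum runs over the at most three breakpoints. Each $b$ is at most $1$ and is bounded below by a positive constant. Each $P_b$ is a quadratic polynomial with bounded coefficients and $P_b(b)=0$. Hence $|P_b(s)|\le C|b^2-s^2|$.

Put $v_b=(b^2-s^2)/(b^2+s^2)$, and replace $I(s<b)$ by $\chi(v_b)$. By (A.8), the error in each term is at most

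$$C(b^2+s^2)(1-|v_b|)\eta=2C\min(b^2,s^2)\eta\le2C\eta.$$

Next, replace the linear monomial $s$ in $P_b$ by the even rational function $s\{2\chi(s/2)-1\}$. The additional error is a bounded multiple of $2s\{1-\chi(s/2)\}\chi(v_b)$. For $s\le2$, this is at most $4\eta$ by (A.8). For $s>2$, we have $v_b\le-3/5$, so (A.8) gives $\chi(v_b)\le4\eta/s^2$, and the same bound holds.

The resulting function is even and rational in $s$, of degree $O(GJ)$. It therefore equals $R(s^2)$ for a rational function $R$ over $\mathbb Q$.

In case (i), the only term is $P_1(s)=s^2-1$, so the second replacement is not needed. When $|v_1|\ge2^{-G}$, the first estimate holds with $C=1$ and with $3^{-J}$ in place of $\eta$. □

### A.2.3 Proof of Lemma A.1.2

Give each clause two new slack bits, and require its three literals and two slack bits to sum to $3$. This linear system in at most $2|\mathcal C|$ bits is solvable exactly when $\mathcal C$ is satisfiable.

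Divide the equations into $k_0$ batches of at most $w$ equations, allowing empty batches. Add the equations in each batch with weights $1,4,4^2,\dots$. On bit vectors, each residual is an integer of absolute value at most $3$. A weighted sum thus vanishes only if all its residuals do.

Divide the bits into $k_0$ groups of $w$, adding unused bits if needed. Index the assignments of group $j$ by their binary values $\omega_j\in\{0,\dots,2^w-1\}$. Batch $l$ then reads

$$\sum_jC_{lj}(\omega_j)=C_l,$$

where all terms are integers of size $2^{O(w)}$ and $C_{lj}(0)=0$.

The real variables are $x_*$ and the $x_{j\omega}$. Write $v_j=\sum_\omega\omega x_{j\omega}$. For each group, take the three polynomials

$$f_j^{(0)}=\sum_\omega x_{j\omega}^2-1,\qquad f_j^{(1)}=\sum_\omega\omega x_{j\omega}^2-v_j,\qquad f_j^{(2)}=\sum_\omega\omega^2x_{j\omega}^2-v_j^2.$$

For each batch, take

$$\sum_{j,\omega}C_{lj}(\omega)x_{j\omega}^2-\frac{1+x_*}2C_l.$$

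Together with $x_*^2-1$ and the zero polynomial, these are $4k_0+2$ polynomials.

For (a), set $x_{j\omega}=I(\omega=\omega_j)$. Use either all $\omega_j=0$ with $x_*=-1$, or a solution of the linear system with $x_*=1$.

For (b), the bound on $f_j^{(0)}$ makes $|v_j|$ at most moderate. Therefore

$$\sum_\omega(\omega-v_j)^2x_{j\omega}^2=f_j^{(2)}-2v_jf_j^{(1)}+v_j^2f_j^{(0)}\le2^{O(u)}\eta_0.$$

Let $\omega_j$ be an index nearest to $v_j$. All other indices are at distance at least $1/2$ from $v_j$. So $(x_{j\omega}^2)_\omega$ is within $2^{O(u)}\eta_0$, in $\ell_1$ norm, of the indicator of $\omega_j$.

Also $|x_*-\varsigma|\le\eta_0$ for some $\varsigma\in\{-1,1\}$. The batch polynomials now show that each integer $\sum_jC_{lj}(\omega_j)-\frac{1+\varsigma}2C_l$ has absolute value at most $2^{O(u)}\eta_0$. Choose $\eta_0$ so that this is below $1$. All these integers then vanish, and $\varsigma=1$ implies that $\mathcal C$ is satisfiable. □

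### A.2.4 Proof of Lemma A.1.3

Let $R(v)=c_0+\sum_{i=1}^kc_i/(v+d_i)$. The maximum on the right side of the lemma is $\max_j|R(d_j)|$. The polynomial $R(v)\prod_{i=1}^k(v+d_i)$ has degree at most $k$, so Lagrange interpolation gives

$$R(v)=\sum_{j=0}^kR(d_j)\,\frac{\prod_{i=1}^k(d_j+d_i)}{\prod_{l\ne j}(d_j-d_l)}\cdot\frac{\prod_{l\ne j}(v-d_l)}{\prod_{i=1}^k(v+d_i)},$$

where $l$ ranges over $0,\dots,k$.

Put $\Pi_j=\prod_{l\ne j}(d_j+d_l)/|d_j-d_l|\ge1$. The first fraction has absolute value $2d_j\Pi_j/(d_j+d_0)\le\Pi_j$. The second fraction tends to $1$ at infinity, and its residue at $-d_i$ has absolute value

$$\Pi_i\,\frac{2d_i(d_0-d_i)}{d_i+d_j}\le\Pi_i.$$

Since $c_0=R(\infty)$ and $c_i$ is the residue of $R$ at $-d_i$,

$$\max_i|c_i|\le(k+1)\big(\max_j\Pi_j\big)^2\max_j|R(d_j)|.$$

Finally, $(1-1/u)^l\le e^{-l/u}$ implies

$$\ln\Pi_j\le2\sum_{l\ge1}\ln\frac{1+e^{-l/u}}{1-e^{-l/u}}\le2u\int_0^\infty\ln\frac{1+e^{-t}}{1-e^{-t}}\,dt=\frac{\pi^2u}2.\qquad\square$$

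### A.2.5 Proof of Lemma A.1.4

The components of $y$ in the eigenspaces span a subspace of dimension $2k+1$. It is invariant under both $M$ and $M+yy^\top$, and the two matrices agree on its orthogonal complement. On this subspace, $M+yy^\top\succeq M$ has $k$ eigenvalues at least $1+d_k$. We locate the other $k+1$ as zeros of the secular function

$$1+\sum_i\frac{S_i}{a_i-t}+\delta\sum_l\frac{q_l}{b_l-t}.$$

Let $t=b_j+\eta$ with $0<\eta\le2\delta\Lambda\le1/(2\Lambda)$. The point $b_j$ is at distance at least $1/\Lambda$ from $1$, from each $a_i$, and from each other $b_l$. The secular function therefore equals $p_j(1+e(\eta))-\delta q_j/\eta$, where $e$ is continuous and

$$|e(\eta)|\le2\Lambda\eta+2k\delta\Lambda^2\le6\delta\Lambda^3\le1/2.$$

It is negative for small $\eta$ and nonnegative at $\eta=2\delta\Lambda$. Hence it has a zero $\eta_j$ in this range, and

$$|\eta_j-\delta q_j/p_j|\le12\delta^2\Lambda^4.$$

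The eigenvalues $b_j+\eta_j$ are distinct and at most $1-d_k/2$. This proves the assertions about the spectrum.

Since $\varphi$ is constant on $[1,\infty)$, the difference of traces is $\sum_j\{\varphi(b_j+\eta_j)-\varphi(b_j)\}$. By (3.2), its $j$th term differs from $\delta\varphi'(b_j)q_j/p_j$ by at most $24\delta^2\Lambda^4+16\delta^2\Lambda^2$. Summing over $k+1\le2\Lambda$ terms completes the proof. □

### A.2.6 Proof of Proposition 3.3.5

We reduce from the maximum cut problem [Garey et al., 1976], for a graph with $m$ vertices and edge set $\mathcal E$. Index the periods by $0,\dots,2m$.

Consider rank-one matrices whose rows are multiples of $v=(v_0,\dots,v_{2m})$. By continuity, requiring $v_0>0$ does not change the infimum of the squared error. Put $V_t=\sum_{j\le t}v_j^2$ and $s_t=v_t/\sqrt{V_t}$. The numbers $s_1,\dots,s_{2m}$ range freely over $(-1,1)$, and

$$v_t/\sqrt{V_{2m}}=s_t\prod_{j>t}\sqrt{1-s_j^2}.\tag{A.9}$$

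For a symmetric matrix $A_t$ of order $t+1$, add a cohort that is untreated exactly through period $t$, with untreated data $(\|A_t\|_{op}I-A_t)^{1/2}$. Its least squared error, given $v$, is a known constant plus $v_{\le t}^\top A_tv_{\le t}/V_t$. We can thus realize any sum of such quotients, up to a known constant.

Let $\mu=1/(4m)$. Expanding the squares shows that

$$
\begin{aligned}
\Delta(v)&:=\sum_{i=1}^m\Big\{\frac{v_{2i-1}^2}{V_{2i-1}}+\frac{(1-2\mu)v_{2i}^2-2v_{2i-1}v_{2i}}{V_{2i}}+\mu^2\Big\}\\
&=\sum_{i=1}^m\Big\{\Big(s_{2i-1}-s_{2i}\sqrt{1-s_{2i}^2}\Big)^2+(s_{2i}^2-\mu)^2\Big\}.
\end{aligned}
$$

Its zeros are $s_{2i}=\sigma_i\sqrt\mu$, $s_{2i-1}=\sigma_i\sqrt{\mu(1-\mu)}$, for $\sigma\in\{-1,1\}^m$. By (A.9), at these zeros $v_{2i}/\sqrt{V_{2m}}=\sigma_ic_i$, where $c_i\ge(8m)^{-1/2}$ does not depend on $\sigma$. Define

$$W(v)=\sum_{\{i,j\}\in\mathcal E}\frac{v_{2i}v_{2j}}{c_ic_jV_{2m}}.$$

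At the zero indexed by $\sigma$, this equals $|\mathcal E|-2\operatorname{cut}(\sigma)$. By (A.9), some $\Lambda=m^{O(1)}$ bounds both $|W|$ everywhere and the Lipschitz constant of $W$, in the maximum norm of $s$, on $\{\max_t|s_t|\le3/4\}$.

Choose the cohorts to realize $\Delta+\vartheta W$. A point with $\Delta>2\vartheta\Lambda$ is worse than every zero of $\Delta$. For small $\vartheta$, any other point is within $O(\sqrt{m\vartheta\Lambda})$ of a zero, in the maximum norm of $s$. For a suitable $\vartheta=m^{-O(1)}$, it follows that

$$\big|\inf(\Delta+\vartheta W)-\vartheta(|\mathcal E|-2\operatorname{maxcut})\big|\le\vartheta/2.$$

Scale these data, whose norm is $m^{O(1)}$, to Frobenius norm $\nu/2$. Add one unit that is untreated only in period $0$, with outcome $2\nu$. Every $v$ with $v_0>0$ fits this unit exactly, so $e_1$ is unchanged and is at most $\nu^2/4$.

In case (i), Lemma 3.2.1 gives $n\inf F_\lambda=\min_r(r\nu^2+e_r)$. Rank zero costs at least $4\nu^2$, and each rank above one costs at least $2\nu^2$. Hence $n\inf F_\lambda=\nu^2+e_1$, and rank-one matrices approach this value.

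Knowing $\inf F_\lambda/g_\infty$ to a sufficiently small accuracy $m^{-O(1)}$ therefore determines the maximum cut. Prepend polynomially many untreated periods with zero outcomes, so that $1/T$ is below half this accuracy; the $\nu$ used above is that of the final dimensions. Zero columns change no nonzero singular value. Rounding the data as in Step 4 of Section A.1.2 completes the reduction. □
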